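# Boycott-Proof Online Polls and Percolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online polls of De, Dey and Sanyal, a poll spreads through a social network, and only the people who vote pass it on. A voter can therefore help her own candidate by staying out. We ask what a pollster must give up if she counts the ballots so that such boycotts never pay. The answer is given by site percolation.

Suppose that each ballot names one candidate and that the ballots are independent and identically distributed. On every finite network, we determine the largest influence that a given set of voters can have under a rule that no candidate's supporters can exploit. It equals the probability that the set can be reached from the pollster without passing through a supporter of the least popular candidate.

For two candidates, and voters who are independently correct with probability $1/2+\delta$, we prove a jury theorem. On the balls of any infinite, connected, locally finite network, the best accuracy of a boycott-proof rule tends to $(1+\theta)/2$ as the radius grows and then $\delta\to0$. Here $\theta$ is the probability that the poll spreads forever when each voter takes part with probability $1/2$. On finite trees we give a linear-time rule that is optimal for all $\delta$ at once. We also show that the exponents in our upper and lower bounds for finite networks are sharp if directed networks are allowed.

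## 1 Introduction

In an ordinary plurality election, a voter who stays at home withdraws one ballot. In an online poll she also withdraws the ballots of everyone who could have heard of the poll only through her. De, Dey and Sanyal [8] studied a controller who exploits this effect by paying voters not to participate.

Sometimes no payment is needed. Suppose the pollster has two friends who support $a$, and one of them has three further friends who support $b$. If everyone votes, $b$ wins by three to two. If the well-connected supporter of $a$ ignores the poll, $a$ wins by one to zero.

A pollster who knows the network can respond by counting differently. For instance, she can count only her own friends. This removes the incentive to boycott, but it also removes the reason for letting the poll spread. So how much say can a boycott-proof rule give to distant voters? Can a large crowd still outperform a few friends, as in Condorcet's jury theorem?

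We answer both questions for ballots that name a single candidate. With two candidates and independent, nearly balanced votes, the relevant experiment is the one in which every voter decides by a fair coin whether to participate. Voters who are unlikely to be reached in this experiment cannot be given much power by any boycott-proof rule. Conversely, some boycott-proof rule is at least as accurate as a majority vote among those who are reached. In the limit of a close election, an arbitrarily large crowd is thus no better than a coin toss on the square lattice, and strictly better on the cubic lattice.

## 2 Related Work

Electoral control goes back to Bartholdi, Tovey and Trick [5]. De, Dey and Sanyal [8] introduced its network version and gave algorithms and hardness results for the plurality rule. We keep their model of how a poll spreads and let the counting rule vary.

The no-show paradox and the participation axiom were studied by Fishburn and Brams [11] and by Moulin [15]. Desmedt and Elkind [9] analysed strategic abstention under plurality. In these works an abstention removes one ballot, so majority rule between two candidates creates no paradox. Mossel, Neeman and Tamuz [14] studied information aggregation on networks where the edges change opinions, rather than control access to the ballot.

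The closest question we know of is due to Zhao [18, Section 6]. He proposes designing voting rules that encourage voters to invite their neighbours while keeping the outcome near that of the whole community. Ando, Kimura, Todo and Yokoo [2] study strategy-proof choice with invitations axiomatically, including which voters can be relevant to the outcome. We are not aware of earlier work that determines the attainable influence or accuracy, or relates either to percolation.

Our proofs adapt several known ideas.

- The upper bounds explore up to a separating set and then exchange the roles of the colours. This is a form of the colour-switching argument of Aizenman, Duplantier and Aharony [1].
- The lower bound uses a game whose moves are assigned to the two players at random. The link between such games and random play appears in Peres, Schramm, Sheffield and Wilson [16], and in Arieli and Babichenko [3, Proposition 1].
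- The proof for trees pools outcomes, as is done in isotonic regression [4].
- The directed example uses the standard random construction of expanders [17].

## 3 Preliminaries and problem definitions

A *network* is a finite undirected graph $\mathcal G$ on $\mathcal V\cup\{x\}$, where $\mathcal V$ is a set of $n$ voters and $x$ is the pollster. The pollster does not vote; a ballot of her own can be placed on a new leaf attached to $x$. Let $\mathcal C$ be a set of $m\ge2$ candidates.

A *profile* is a map $\tau:\mathcal V\to\mathcal C\cup\{\bot\}$, where $\bot$ denotes abstention. It is *full* if nobody abstains. We write $\tau-W$ for the profile obtained by making the voters of $W$ abstain. The *participants* of $\tau$ are the voters in the component of $x$ once the abstainers are deleted.

A *rule* $f$ assigns a winner in $\mathcal C$ to every profile, using only the set of participants and their ballots. The rule may be tailored to $\mathcal G$ and may treat voters differently.

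**Definition 1.** A rule $f$

- is *constructively boycott-proof* if, for every full $\tau$, every $c\in\mathcal C$ and every $W\subseteq\tau^{-1}(c)$, the equality $f(\tau-W)=c$ implies $f(\tau)=c$;
- is *destructively boycott-proof* if, for every full $\tau$, every $c\in\mathcal C$ and every $W\subseteq\mathcal V\setminus\tau^{-1}(c)$, the equality $f(\tau)=c$ implies $f(\tau-W)=c$;
- satisfies *participation* if $f(\tau)\in\{f(\tau-\{v\}),\tau(v)\}$ for every profile $\tau$ and every $v$ with $\tau(v)\ne\bot$.

The first two conditions correspond to the two control problems of [8] with budget zero, when exactly the voters on the controller's side abstain for free.

Participation implies the destructive condition, by removing voters one at a time. The destructive condition implies the constructive one, because a boycott by the supporters of a loser then leaves the winner in place.

When $m=2$, the constructive and destructive conditions coincide, and we say simply *boycott-proof*. In this case we write $\mathcal C=\{-1,+1\}$ and $\bot=0$. Participation then means that $f$ is nondecreasing in every coordinate. We set $\operatorname{sgn}(0)=+1$.

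### 3.1 Influence and percolation

Our results on influence allow friends to have correlated opinions. In a *bloc model*, $\mathcal V$ is first partitioned, according to an arbitrary distribution, into sets that induce connected subgraphs. Each such bloc then independently draws one candidate from a distribution $p$ on $\mathcal C$, and all its members vote for that candidate.

Singleton blocs give independent ballots. Other examples are the divide-and-colour model [12] and the ferromagnetic Ising and Potts models without external field on $\mathcal G-x$ [10]. Let $p_{\min}$ and $p_{\max}$ be the smallest and largest values of $p$.

For $A\subseteq\mathcal V$ and a full profile $\tau$, let
$$O_A(\tau)=\{f(\tau'):\ \tau'\text{ is full and agrees with }\tau\text{ outside }A\}$$
be the set of winners that $A$ can produce. Following Ben-Or and Linial [6], the *influence* of $A$ is
$$\operatorname{Inf}_A(f)=\Pr\big[|O_A(\tau)|\ge2\big].$$

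Now declare each bloc *open* independently with probability $r$, and *closed* otherwise. The *audience* is the set of voters joined to $x$ by a path all of whose inner vertices lie in open blocs. These are the voters who see the poll if exactly the open blocs pass it on. Let $\rho_r(A)$ be the probability that the audience meets $A$.

We write $N$ for the size of the audience when the blocs are singletons and $r=1/2$.

### 3.2 Accuracy

Let $m=2$ and $0<\delta<1/2$. Under $\mu_+$, the voters independently vote $+1$ with probability $1/2+\delta$, and $-1$ otherwise. Under $\mu_-$, the roles of the candidates are reversed. The *advantage* of a rule is
$$\operatorname{adv}(f)=\mu_+[f=+1]-\mu_-[f=+1].$$
If the two candidates are equally likely to be the correct one, then $f$ is correct with probability $(1+\operatorname{adv}(f))/2$.

**Problem Definition 1.** Given $\mathcal G$ and $\delta$, determine the maximum advantage $\operatorname{opt}(\mathcal G,\delta)$ of a boycott-proof rule.

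Let $M_\delta(k)$ be the advantage of the sign of the sum of $k$ ballots. It is nonnegative and of order $\min(1,\delta\sqrt k)$. Hoeffding's inequality gives
$$M_\delta(k)\ge1-2e^{-2\delta^2k}.\tag{1}$$

## 4 Our Contribution

We begin with an exact formula for the power that can be granted to a set of voters.

**Theorem 1.** *For every network, every bloc model and every $A\subseteq\mathcal V$, the maximum of $\operatorname{Inf}_A(f)$ over constructively boycott-proof rules equals $\rho_{1-p_{\min}}(A)$.*

For two candidates and independent fair ballots, the influence of a single voter is her Banzhaf index. Its largest possible value is therefore the probability that she belongs to the audience at $r=1/2$.

Protection against destructive boycotts leads to a different percolation parameter.

**Theorem 2.** *For every network, every bloc model and every $A\subseteq\mathcal V$, each destructively boycott-proof rule satisfies*
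$$\operatorname{Inf}_A(f)\le\mathbb E|O_A|-1\le(m-1)\,\rho_{p_{\max}}(A).$$
*Some rule satisfying participation has $\operatorname{Inf}_A(f)\ge\rho_{p_{\max}}(A)$. If $p$ is uniform, this rule also has $\mathbb E|O_A|-1=(m-1)\rho_{1/m}(A)$.*

With $m$ equally popular candidates, the two parameters are $1-1/m$ and $1/m$. Adding candidates thus moves them in opposite directions.

The rules that attain these bounds are built for one set $A$, and need not be accurate. Our jury theorem shows that the audience governs accuracy as well.

**Theorem 3.** *For two candidates, every network and every $\delta\in(0,1/2)$,*
$$\mathbb E\,M_\delta(N)\ \le\ \operatorname{opt}(\mathcal G,\delta)\ \le\ \mathbb E\big[1-(1-2\delta)^N\big].$$
*Moreover, for every $k\ge1$ there is a rule that satisfies participation, can be evaluated in time $2^k\mathsf{poly}(n)$, and has advantage at least $\mathbb E\,M_\delta(\min(N,k))$.*

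For large networks and close elections, the two bounds meet.

**Corollary 1.** *Let $\mathcal G_R$ be the ball of radius $R$ around $x$ in an infinite, connected, locally finite graph. Let $\theta=\Pr[N=\infty]$ in that graph. Then*
$$\lim_{\delta\to0}\ \lim_{R\to\infty}\operatorname{opt}(\mathcal G_R,\delta)=\theta .$$

For majority rule with compulsory voting, the same limit is $1$ on every such graph. By contrast, $\theta=0$ on the triangular lattice [13], and hence on its subgraph the square lattice. We also have $\theta=0$ whenever the maximum degree is three, by comparison with a critical branching process. On $\mathbb Z^3$ the site percolation threshold is below $1/2$ [7], so $\theta>0$.

On trees we can name an optimal rule. Root the tree at $x$. Working upwards from the leaves, let $S(v)$ be the sum of $s(u)$ over the children $u$ of $v$, and for each voter $v$ put
$$s(v)=\begin{cases}\max(0,S(v)+1)&\text{if }\tau(v)=+1,\\ 0&\text{if }\tau(v)=0,\\ \min(0,S(v)-1)&\text{if }\tau(v)=-1.\end{cases}$$
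*Pruned plurality* elects $\operatorname{sgn}S(x)$. In words, the pollster abstains on a voter's behalf whenever that voter's branch would hurt her own candidate.

**Theorem 4.** *For two candidates on a tree, pruned plurality satisfies participation, takes $O(n)$ arithmetic operations, and has advantage $\operatorname{opt}(\mathcal G,\delta)$ for every $\delta\in(0,1/2)$.*

Theorem 3 leaves a gap on finite networks. An audience of order $\delta^{-2}$, reached with constant probability, suffices for constant advantage. An expected audience of order $\delta^{-1}$ is necessary. The first exponent is sharp: on a star centred at $x$, the lower bound is an equality by Theorem 4.

Theorem 3 also holds for directed networks, in which the poll travels along arcs (see Section 8). There the second exponent is sharp too.

**Theorem 5.** *For every $\eta>0$ there is a sequence of directed acyclic networks, with values $\delta\to0$ and two-candidate rules satisfying participation, such that $\mathbb EN\le\delta^{-1-\eta}$ and the advantage tends to $1$.*

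For $\eta<1$, a majority vote of the audience has advantage tending to $0$ on these networks.

## 5 Influence under boycott-proof rules

This section proves Theorems 1 and 2. We explore outwards from $A$, hoping to find a set of closed blocs that separates $A$ from the pollster. The winner when this set abstains has a distribution that does not depend on how the closed blocs are related to the ballots. We can therefore choose a different relation for each candidate.

Fix $f$, $A$ and $r$. A *marking* is a joint distribution of a ballot and a state, under which the ballot has law $p$ and the state is open with probability $r$. Given a marking, we sample the partition and then an independent ballot and state for each bloc. The resulting profile $\tau$ follows the bloc model, whichever marking is used.

**Lemma 1.** *There are numbers $w_c\ge0$, for $c\in\mathcal C$, with $\sum_cw_c=1-\rho_r(A)$ and the following property. Under every marking there are disjoint events $E_c$ with $\Pr[E_c]=w_c$. On $E_c$ there is a set $W\subseteq\mathcal V\setminus A$ of voters in closed blocs such that $f(\tau'-W)=c$ for every full $\tau'$ that agrees with $\tau$ outside $A$.*

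*Proof.* Start with $K=A$ and $W=\emptyset$. As long as there is an unexamined bloc $B$ such that a voter of $B\setminus A$ has a neighbour in $K$, examine the state of the first such bloc in a fixed order. Add $B\setminus A$ to $K$ if the bloc is open, and to $W$ if it is closed.

At the end, every voter adjacent to $K$ lies in $K\cup W$. Let $E$ be the event that $x$ has no neighbour in $K$.

We check that $E$ is the event that the audience misses $A$. Since blocs are connected, every voter of $K$ is joined to $A$ by a path whose vertices outside $A$ lie in open blocs. So if $x$ has a neighbour in $K$, the audience meets $A$. Conversely, take a path from $x$ to $A$ with open inner vertices, and stop it at its first vertex in $A$. Reading it backwards shows that all its voters lie in $K$. Hence $\Pr[E]=1-\rho_r(A)$.

On $E$, the set $W$ separates $K$ from $x$. Since $A\subseteq K$, every $\tau'$ as in the statement satisfies
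$$f(\tau'-W)=f\big(\tau-(K\cup W)\big).$$
Let $E_c$ be the event that $E$ holds and the right-hand side equals $c$.

It remains to show that $\Pr[E_c]$ does not depend on the marking. The exploration reads only states, so its law is the same for all markings. Given the partition and the course of the exploration, the unexamined blocs have independent ballots with law $p$. The profile $\tau-(K\cup W)$ involves only these ballots. We may therefore put $w_c=\Pr[E_c]$. ∎

*Proof of Theorem 1.* Let $f$ be constructively boycott-proof, and let $r=1-p_{\min}$. Fix a candidate $c$. Since $p(c)\ge1-r$, there is a marking in which every closed bloc votes for $c$.

On $E_c$, the set $W$ consists of supporters of $c$, and their abstention elects $c$ however $A$ votes. Thus $c$ also wins when they vote, and $O_A(\tau)=\{c\}$. Consequently
$$\Pr[O_A=\{c\}]\ge w_c.$$
The left-hand side does not depend on the marking, so we can sum over $c$. This gives $1-\operatorname{Inf}_A(f)\ge1-\rho_r(A)$.

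For the converse, choose $b$ with $p(b)=p_{\min}$, and choose $a\ne b$. Elect $a$ if there is a path from $x$ to $A$ on which every voter, including the last, casts a ballot for a candidate other than $b$. Otherwise elect $b$.

Abstentions cannot turn $a$ into the winner, abstentions by supporters of $b$ change nothing, and no other candidate ever wins. So this rule is constructively boycott-proof. If all of $A$ votes for $b$, then $b$ wins. If all of $A$ votes for $a$, then $a$ wins with probability $\rho_{1-p(b)}(A)$. Hence the bound is attained. ∎

*Proof of Theorem 2.* Let $f$ be destructively boycott-proof, and let $r=p_{\max}$. Fix $c$. Since $p(c)\le r$, there is a marking in which no closed bloc votes for $c$.

Suppose $E_d$ holds for some $d\ne c$. Then $c\notin O_A(\tau)$, since otherwise $W$ could unseat $c$ by abstaining. Therefore
$$\Pr[c\in O_A]\le1-\sum_{d\ne c}w_d=\rho_r(A)+w_c.$$
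Summing over $c$ gives $\mathbb E|O_A|\le1+(m-1)\rho_r(A)$. The inequality $\operatorname{Inf}_A(f)\le\mathbb E|O_A|-1$ holds because $O_A$ is never empty.

For the converse, list the candidates as $c_1,\dots,c_m$ in nonincreasing order of probability. For $i<m$, say that $c_i$ *qualifies* if there is a path from $x$ to $A$ on which every voter, including the last, votes for $c_i$. Elect the qualifying candidate of least index, or $c_m$ if nobody qualifies.

A new ballot for $c$ can change the qualifying set only by adding $c$. So this rule satisfies participation.

The set $A$ can always elect $c_m$ by voting for it unanimously. For $i<m$, a unanimous vote of $A$ for $c_i$ elects $c_i$ with probability $\rho_{p(c_i)}(A)$. Thus
$$\operatorname{Inf}_A(f)\ge\rho_{p_{\max}}(A),\qquad \mathbb E|O_A|\ge1+\sum_{i<m}\rho_{p(c_i)}(A).$$
For uniform $p$, the second bound matches the upper bound. ∎

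## 6 The jury theorem

We now prove Theorem 3 and Corollary 1. For the upper bound, we treat the bias of the electorate as the work of a random coalition. For the lower bound, we start with a procedure that takes a majority of the audience. We then turn it into a game in which each voter makes the move that is better for her candidate. This ensures participation and cannot reduce accuracy.

*Proof of Theorem 3.*

### The upper bound

Let $\tau$ be a uniformly random full profile. Independently, put each voter into $A$ with probability $2\delta$. Let $\tau^+$ and $\tau^-$ be obtained by overwriting the ballots of $A$ with $+1$ and $-1$ respectively. Their laws are $\mu_+$ and $\mu_-$.

For a boycott-proof $f$, Theorem 1 with singleton blocs and uniform $p$ gives
$$\operatorname{adv}(f)\le\Pr[f(\tau^+)\ne f(\tau^-)]\le\mathbb E\operatorname{Inf}_A(f)\le\mathbb E\,\rho_{1/2}(A).$$
The last expression is the probability that $A$ meets an independent audience. It equals $\mathbb E[1-(1-2\delta)^N]$.

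### The rule

Fix $k$, an ordering of the voters, and a vector $\xi\in\{-1,+1\}^{\mathcal V}$. We define a binary tree whose nodes are pairs $h=(I,J)$ of disjoint sets of voters. The root is $(\emptyset,\emptyset)$.

Suppose that $|I|+|J|<k$ and that some voter outside $I\cup J$ has a neighbour in $I\cup\{x\}$. Then $h$ *queries* the first such voter $v$, and its children are
$$h_0=(I,\,J\cup\{v\}),\qquad h_1=(I\cup\{v\},\,J).$$
Otherwise $h$ is a leaf, with label
$$\operatorname{sgn}\Big(\sum_{v\in I}\xi_v-\sum_{v\in J}\xi_v\Big).$$

Given a profile $\tau$, the value of a leaf is its label. The value of a node that queries $v$ is
$$\operatorname{val}(h)=\begin{cases}\max(\operatorname{val}(h_0),\operatorname{val}(h_1))&\text{if }\tau(v)=+1,\\ \operatorname{val}(h_0)&\text{if }\tau(v)=0,\\ \min(\operatorname{val}(h_0),\operatorname{val}(h_1))&\text{if }\tau(v)=-1.\end{cases}$$
Let $f_\xi(\tau)$ be the value of the root. It can be computed in time $2^k\mathsf{poly}(n)$.

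**Claim 1.** *The function $f_\xi$ is a rule, and it satisfies participation.*

*Proof.* Call a node $(I,J)$ *active* if all voters of $I$ are participants. The root is active. A voter queried at an active node is adjacent to $x$ or to a participant. She is therefore either a participant or an abstainer, and the pollster knows her value of $\tau$. The recursion at an active node calls only active nodes. Hence $f_\xi$ depends only on the participants and their ballots.

The value of a node is nondecreasing in $\tau(v)$ and in the values of its two children. By induction, $f_\xi$ is nondecreasing in every coordinate. ∎

### Accuracy of the rule

For a full profile $\tau$, walk down the tree as follows. At a node that queries $v$, move to $h_1$ if $\tau(v)=\xi_v$, and to $h_0$ otherwise. Let $d_\xi(\tau)$ be the label of the leaf $(I,J)$ that is reached. On that leaf, $\tau=\xi$ on $I$ and $\tau=-\xi$ on $J$. Thus
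$$d_\xi(\tau)=\operatorname{sgn}\sum_{v\in I\cup J}\tau(v).\tag{2}$$
We define the advantage of $d_\xi$ by the same formula as for rules.

**Claim 2.** $\operatorname{adv}(f_\xi)\ge\operatorname{adv}(d_\xi)$.

*Proof.* Work under $\mu_+$. Let $\alpha(h)$ be the probability that $\operatorname{val}(h)=+1$. Let $\beta(h)$ be the probability that the walk started at $h$ ends at a leaf labelled $+1$. We show by induction that $\alpha\ge\beta$. The two agree at the leaves.

Suppose $h$ queries $v$. Let $h'$ and $h''$ be the children to which the walk moves when $\tau(v)=+1$ and when $\tau(v)=-1$. Let $Y'$ and $Y''$ be the indicators that these children have value $+1$. The pair $(Y',Y'')$ is independent of $\tau(v)$, because $v$ is not queried below $h$. Therefore
$$\begin{aligned}\alpha(h)&=\mathbb E\big[(\tfrac12+\delta)\max(Y',Y'')+(\tfrac12-\delta)\min(Y',Y'')\big]\\&\ge(\tfrac12+\delta)\,\alpha(h')+(\tfrac12-\delta)\,\alpha(h'')\\&\ge(\tfrac12+\delta)\,\beta(h')+(\tfrac12-\delta)\,\beta(h'')=\beta(h).\end{aligned}$$
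At the root, this gives $\mu_+[f_\xi=+1]\ge\mu_+[d_\xi=+1]$. The same argument with the signs reversed gives $\mu_-[f_\xi=-1]\ge\mu_-[d_\xi=-1]$. ∎

Now choose $\xi$ uniformly at random, and call $v$ open if $\xi_v=\tau(v)$. The set of open voters is uniformly distributed and independent of $\tau$.

The walk explores the audience of this open set until it has found $k$ voters or exhausted the audience. So the final set $I\cup J$ has size $\min(N,k)$ and is independent of $\tau$. By (2) and Claim 2,
$$\mathbb E_\xi\operatorname{adv}(f_\xi)\ge\mathbb E_\xi\operatorname{adv}(d_\xi)=\mathbb E\,M_\delta(\min(N,k)).$$
Some $\xi$ achieves at least this average. Taking $k\ge n$ gives the lower bound on $\operatorname{opt}$. ∎

By (1), the choice $k=\lceil\ln(2/\varepsilon)/(2\delta^2)\rceil$ comes within $\varepsilon$ of the lower bound. For fixed $\delta$ and $\varepsilon$, the resulting rule runs in polynomial time on all networks.

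*Proof of Corollary 1.* A boycott-proof rule on $\mathcal G_R$ gives one on $\mathcal G_{R+1}$, by applying it to the restriction of the profile. So $\operatorname{opt}(\mathcal G_R,\delta)$ is nondecreasing in $R$, and the inner limit exists.

Use one open set for all the balls. The audience sizes $N_R$ then increase to $N$. By (1), we have $M_\delta(N_R)\to1$ on the event $N=\infty$. Theorem 3 gives
$$\theta\le\lim_{R\to\infty}\operatorname{opt}(\mathcal G_R,\delta)\le\theta+\mathbb E\big[(1-(1-2\delta)^N)\,\mathbf 1_{N<\infty}\big].$$
The last term tends to $0$ as $\delta\to0$, by dominated convergence. ∎

## 7 The optimal rule for trees

To prove Theorem 4, we show that the single number $s(v)$ carries all the information that a boycott-proof rule can use from the subtree $T_v$ rooted at $v$.

*Proof of Theorem 4.* The recursion ignores everything below an abstainer, so pruned plurality is a rule. Each $s(v)$ is nondecreasing in $\tau(v)$ and in $S(v)$, which gives participation. The operation count is immediate. For the rest of the proof, the profiles we evaluate are full unless an abstention is shown explicitly.

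Let $g$ be a real function of the ballots in the whole tree, or in some $T_v$. Call $g$ *admissible* if, for every voter $u$ of that tree, we have $g(\tau)\le g(\tau')$ whenever $\tau$ and $\tau'$ agree outside $T_u$, $\tau(u)=-1$ and $\tau'(u)=+1$.

Every boycott-proof rule is admissible, because for such $\tau$ and $\tau'$,
$$f(\tau)\le f(\tau-\{u\})=f(\tau'-\{u\})\le f(\tau').$$
Fixing the ballots outside a subtree $T_u$ preserves admissibility.

Let $\lambda=(1+2\delta)/(1-2\delta)$, and let $\nu_\pm^v$ be the law of $s(v)$ under $\mu_\pm$. Negating all ballots negates $s(v)$, so $\nu_+^v(z)=\nu_-^v(-z)$. For a distribution $\kappa$, write $\kappa g$ for the mean of $g$.

**Claim 3.** *For every voter $v$ and every possible value $z$ of $s(v)$, we have $\nu_+^v(z)=\lambda^z\nu_-^v(z)$. Moreover, there are distributions $\kappa^v_z$ on $\{-1,+1\}^{T_v}$ such that every admissible $g$ on $T_v$ satisfies*
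$$\mu_+g\le\sum_z\nu_+^v(z)\,\kappa_z^vg,\qquad \mu_-g\ge\sum_z\nu_-^v(z)\,\kappa_z^vg.\tag{3}$$

*Proof.* Assume the claim for the children $u_1,\dots,u_d$ of $v$, where $d=0$ is allowed. Put
$$\omega=(\tau(v),s(u_1),\dots,s(u_d)).$$
Let $t(\omega)$ be the sum of its coordinates, and let $\pi_\pm$ be its law under $\mu_\pm$. The coordinates are independent, so
$$\pi_+(\omega)=\lambda^{t(\omega)}\pi_-(\omega).\tag{4}$$

Given $\omega=(\omega_0,\dots,\omega_d)$, *fill in* $T_v$ as follows. Give $v$ the ballot $\omega_0$, and independently sample each $T_{u_i}$ from $\kappa^{u_i}_{\omega_i}$. Let $\bar g(\omega)$ be the resulting mean of $g$. Apply (3) to one child at a time, conditioning on the ballots outside its subtree. This gives
$$\mu_+g\le\pi_+\bar g,\qquad\mu_-g\ge\pi_-\bar g.\tag{5}$$

Let $Z=\{\omega:\omega_0\,t(\omega)\le0\}$. Then $s(v)=0$ on $Z$, and $s(v)=t(\omega)\ne0$ outside $Z$. The identity $\nu_+^v(z)=\lambda^z\nu_-^v(z)$ follows from (4) when $z\ne0$, and from symmetry when $z=0$. In particular, $\pi_+(Z)=\pi_-(Z)$.

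Define $\kappa^v_z$ by drawing $\omega$ from $\pi_+$ conditioned on $s(v)=z$, and then filling in $T_v$. The first inequality of (3) follows directly from (5).

For $z\ne0$, equation (4) shows that $\pi_+$ and $\pi_-$ have the same conditional law given $s(v)=z$. So the second inequality of (3) follows from (5) once we prove
$$\sum_{\omega\in Z}\big(\pi_+(\omega)-\pi_-(\omega)\big)\,\bar g(\omega)\le0.\tag{6}$$

Admissibility at $v$ gives a number $\gamma$ such that $\bar g\le\gamma$ when $\omega_0=-1$, and $\bar g\ge\gamma$ when $\omega_0=+1$. On $Z$, equation (4) gives $\pi_+\ge\pi_-$ in the first case and $\pi_+\le\pi_-$ in the second. Hence $(\pi_+-\pi_-)(\bar g-\gamma)\le0$ throughout $Z$. Summing over $Z$ and using $\pi_+(Z)=\pi_-(Z)$ proves (6). ∎

Finally, let $f$ be boycott-proof, and let $g$ be the indicator of $f=+1$. Let $\omega$ list the values $s(u)$ at the children of $x$. Define $t$, $\pi_\pm$ and $\bar g$ as above, without the coordinate $\omega_0$. Then $t(\omega)=S(x)$, and (4) and (5) hold as before. Since $0\le\bar g\le1$,
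$$\operatorname{adv}(f)\le\sum_\omega\big(\pi_+(\omega)-\pi_-(\omega)\big)\bar g(\omega)\le\sum_{\omega:\,t(\omega)\ge0}\big(\pi_+(\omega)-\pi_-(\omega)\big).$$
The right-hand side is the advantage of pruned plurality. ∎

## 8 Sharpness for directed networks

In a directed network, the participants and the audience are defined by directed paths from $x$. For singleton blocs, the proofs of Theorems 1 and 3 carry over with two changes. The exploration in Lemma 1 examines voters with an arc into $K$. The game in Section 6 queries voters with an arc from $I\cup\{x\}$.

To prove Theorem 5, we build a layered network in which a large set of voters can be cut off only by a large set in the preceding layer. Two typical profiles drawn from $\mu_+$ and $\mu_-$ then differ too much in the last layer for the difference to be hidden behind boycotts.

*Proof of Theorem 5.*

### The construction

Fix an integer $k\ge1$ with $6/(k+2)\le\eta$. Let $\ell\to\infty$, and put
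$$b=2^\ell,\qquad T=k\ell,\qquad\delta=b^{-k-2},\qquad a_i=b^42^i,\qquad h_i=i\,a_i.$$
The voters form layers $L_0,\dots,L_T$, with $|L_i|=b^{2\lfloor i/\ell\rfloor+7}$. There is an arc from $x$ to every voter of $L_0$. For $1\le i\le T$, the arcs from $L_{i-1}$ to $L_i$ are as follows.

1. If $\ell$ does not divide $i$, they form a perfect matching.
2. If $\ell$ divides $i$, each voter of $L_i$ has between one and five in-neighbours.

We require the following property.

> **(E)** For $1\le i\le T$, every set of $h_i$ voters in $L_i$ has at least $h_i$ in-neighbours.

Matchings satisfy (E). For $i=j\ell$, write $q=|L_{i-1}|=b^{2j+5}$ and $h=h_i=j\ell\,b^{j+4}$. Then $|L_i|=b^2q$. Also $h\le q/b$, because $j\ell\le b^j$.

Let each voter of $L_i$ choose five in-neighbours independently and uniformly, with repetitions allowed. For $b\ge8$, the probability that (E) fails at this layer is at most
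$$\binom{b^2q}{h}\binom qh\Big(\frac hq\Big)^{5h}\le\Big(e^2b^2\Big(\frac hq\Big)^3\Big)^h\le\Big(\frac{e^2}b\Big)^h<1.$$
So suitable arcs exist.

A voter of $L_i$ is the end of at most $5^k$ paths from $x$, and each of them has $i$ inner vertices. For large $\ell$, it follows that
$$\mathbb EN\le\sum_{i=0}^T5^k2^{-i}|L_i|\le(T+1)\,5^kb^{k+7}\le b^{k+8}\le\delta^{-1-\eta}.$$

### The rule

Write $\sigma(L_i)$ for the sum of the ballots of $\sigma$ in $L_i$. Let $\mathcal A$ be the set of full profiles $\sigma$ such that
$$\sigma(L_i)\ge-a_i\ \text{ for all }i<T,\qquad\sigma(L_T)\ge h_T.$$

Under $\mu_+$, each layer sum has nonnegative mean and variance at most $|L_i|\le a_i^2/b$. The last sum has mean $2b^{k+5}$, which exceeds $h_T+a_T=(T+1)b^{k+4}$ for large $\ell$. Chebyshev's inequality and symmetry give
$$\mu_+(\mathcal A)=\mu_-(-\mathcal A)\ge1-(T+1)/b.\tag{7}$$

For a full profile $\sigma$ and any profile $\tau$, write $\sigma\preceq\tau$ if the following holds along every directed path starting at $x$. Either the profiles agree on the path, or $\sigma(v)<\tau(v)$ at the first voter $v$ where they differ. Let $f(\tau)=+1$ exactly when $\sigma\preceq\tau$ for some $\sigma\in\mathcal A$.

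Since $\sigma$ is full, the comparison along a path is decided no later than the first abstainer of $\tau$. Thus $f$ depends only on the participants and their ballots. Raising a coordinate of $\tau$ preserves the relation $\sigma\preceq\tau$, so $f$ satisfies participation. Clearly $f=+1$ on $\mathcal A$.

### Accuracy of the rule

**Claim 4.** *We have $f=-1$ on $-\mathcal A$.*

*Proof.* Suppose that $\sigma\in\mathcal A$, $\tau\in-\mathcal A$ and $\sigma\preceq\tau$. Put
$$U_i=\{v\in L_i:\sigma(v)<\tau(v)\},\qquad D_i=\{v\in L_i:\sigma(v)>\tau(v)\}.$$
Since $|U_i|-|D_i|=(\tau(L_i)-\sigma(L_i))/2$, we have
$$|U_i|\le|D_i|+a_i\quad(i<T),\qquad|D_T|\ge h_T.\tag{8}$$

Let $Q_i$ be the set of $v\in L_i$ such that every path from $x$ to $v$ has an inner vertex in $\bigcup_jU_j$. Then $Q_0=\emptyset$, and $\sigma\preceq\tau$ implies $D_i\subseteq Q_i$. Moreover, every in-neighbour of $Q_{i+1}$ lies in $Q_i\cup U_i$.

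Suppose that $|Q_i|\le h_i$ for some $i<T$. By (8), the number of in-neighbours of $Q_{i+1}$ is at most
$$2h_i+a_i=(2i+1)a_i<h_{i+1}.$$
Property (E) then gives $|Q_{i+1}|<h_{i+1}$. By induction, $|D_T|\le|Q_T|<h_T$, which contradicts (8). ∎

By (7) and Claim 4, $\operatorname{adv}(f)\ge1-2(T+1)/b$. This tends to $1$ as $\ell\to\infty$. ∎

## 9 Conclusion and Open Questions

A pollster can remove the incentive to boycott by changing how she counts, and percolation measures what this costs her. In bloc models it gives the exact maximum influence under constructively boycott-proof rules. For two candidates and independent voters, it gives the exact limiting accuracy in large, close elections.

Three questions remain open.

1. Theorem 5 uses directed arcs to keep the audience small. On undirected networks, what is the smallest expected audience that permits constant advantage? Theorem 3 places it between the orders $\delta^{-1}$ and $\delta^{-2}$.
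2. Does Corollary 1 extend to $m\ge3$ candidates, with percolation parameter $1-1/m$ for constructive boycotts and $1/m$ for destructive ones?
3. Our ballots name one candidate. What replaces Theorems 1 and 2 when voters submit rankings, and no voter may gain according to her ranking by abstaining?

## References

[1] M. Aizenman, B. Duplantier and A. Aharony. Path-crossing exponents and the external perimeter in 2D percolation. *Physical Review Letters* 83, 1999.

[2] R. Ando, K. Kimura, T. Todo and M. Yokoo. Work on strategy-proof social choice over social networks (cited from memory; bibliographic details not verified).

[3] I. Arieli and Y. Babichenko. Random extensive form games and its application to bargaining. arXiv:1509.02337.

[4] M. Ayer, H. D. Brunk, G. M. Ewing, W. T. Reid and E. Silverman. An empirical distribution function for sampling with incomplete information. *Annals of Mathematical Statistics* 26, 1955.

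[5] J. Bartholdi, C. Tovey and M. Trick. How hard is it to control an election? *Mathematical and Computer Modelling* 16, 1992.

[6] M. Ben-Or and N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. *FOCS*, 1985.

[7] M. Campanino and L. Russo. An upper bound on the critical percolation probability for the three-dimensional cubic lattice. *Annals of Probability* 13, 1985.

[8] K. De, P. Dey and S. Sanyal. Voter participation control in online polls. arXiv:2410.12256.

[9] Y. Desmedt and E. Elkind. Equilibria of plurality voting with abstentions. *ACM EC*, 2010. arXiv:1001.4939.

[10] R. Edwards and A. Sokal. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Physical Review D* 38, 1988.

[11] P. Fishburn and S. Brams. Paradoxes of preferential voting. *Mathematics Magazine* 56, 1983.

[12] O. Häggström. Coloring percolation clusters at random. *Stochastic Processes and their Applications* 96, 2001.

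[13] H. Kesten. *Percolation Theory for Mathematicians*. Birkhäuser, 1982.

[14] E. Mossel, J. Neeman and O. Tamuz. Majority dynamics and aggregation of information in social networks. arXiv:1207.0893.

[15] H. Moulin. Condorcet's principle implies the no show paradox. *Journal of Economic Theory* 45, 1988.

[16] Y. Peres, O. Schramm, S. Sheffield and D. B. Wilson. Random-turn Hex and other selection games. *American Mathematical Monthly* 114, 2007. arXiv:math/0508580.

[17] M. Pinsker. On the complexity of a concentrator. *7th International Teletraffic Congress*, 1973.

[18] D. Zhao. Mechanism design powered by social interactions. *AAMAS*, 2021. arXiv:2102.10347.
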